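# A short proof of the shortest path limit in unweighted $k$-nearest neighbor graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample $n$ points from a density $p$ on $\mathbb R^d$ and join each to its $k$ nearest neighbors. Alamgir and von Luxburg (2012) identified the limit of the rescaled shortest path distance in this graph as the geodesic distance with weight $p^{1/d}$. We give a short proof of their finite sample bound and of the limit, with the same constants and a smaller failure probability. The proof works with one quantity, the probability mass of the ball centered at one point and passing through another. It needs no covering of the space and no analysis of nearest neighbor radii. The printed theorem requires two corrections, a sign and a boundary term, and we show that both are necessary.

## 1. Introduction

Counting edges is the easiest way to measure distance in a nearest neighbor graph, and it is natural to ask what this count says about the underlying space. Take the unweighted kNN graph on an i.i.d. sample from a density $p$. Theorem 1 of Alamgir and von Luxburg (2012) states that its shortest path distance, suitably rescaled, approaches the geodesic distance $D_q$ with weight $q=p^{1/d}$. A proof has to answer two questions.

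1. **Edges:** Which pairs of vertices are joined, in terms of $D_q$?
2. **Paths:** Are there enough vertices to follow a geodesic in steps of almost full length?

For the first question, Alamgir and von Luxburg linearize $D_q$ at each vertex and introduce exact and approximate kNN radii. They prove concentration for the approximate radii and transfer it to the exact ones. For the second, they show that the sample is dense in the whole space, by constructing a covering with balls of varying radius and bounding its size through a packing.

This plan comes from the analysis of Isomap by Bernstein et al. (2000), and the later work we know retains it. Hashimoto et al. (2015) extend the approach to more general neighborhood graphs. Arias-Castro et al. (2018) treat the uniform density on a convex set, with bounds based on the largest hole in the sample. Taupin (2026) studies weighted graphs through the Hausdorff distance between sample and domain, and encloses the kNN graph between two Euclidean ball graphs.

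We replace the radii by the *expected rank* $N(v,w)$, which is $n$ times the mass of the ball centered at $v$ and passing through $w$. This separates geometry from probability.

- Both $N(v,w)$ and a fixed multiple of $D_q(v,w)^d$ lie in the same short interval, determined by the smallest and largest density on that ball. This involves no randomness.
- The vertex $w$ is a neighbor of $v$ roughly when $N(v,w)\le k$. This involves no regularity of the density or the domain.

Together, these facts answer the first question. The geometric fact also answers the second. It supplies disjoint balls of known mass along the geodesic, and only these balls have to contain vertices.

The tools are familiar. Measuring neighborhoods by their mass is classical in nearest neighbor statistics (Loftsgaarden and Quesenberry, 1965; Chaudhuri and Dasgupta, 2014). Rounding points of a geodesic to vertices is due to Bernstein et al. (2000). Díaz et al. (2016) look for vertices only near a segment in planar $\varepsilon$-graphs. Our contribution is the direct comparison of mass with $D_q$ and the shorter proof it gives.

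The 2012 theorem is false if read literally. Its upper bound has $-e_2$ where its proof gives $+e_2$. Its lower bound overlooks shortcuts along the boundary, an effect found by Arias-Castro et al. (2018). Section 3 proves the corrected theorem, with no additional assumption on the domain or the density. Section 4, which the proof does not use, shows that the corrections are needed.

## 2. Basic definitions

Let $\mathcal X\subset\mathbb R^d$ be closed and connected. Let $\mu$ be a probability measure on $\mathcal X$ with an $L$-Lipschitz density $p\ge p_{\min}>0$. Put $q=p^{1/d}$ and $q_{\min}=p_{\min}^{1/d}$. We write $B(v,t)$ for the closed Euclidean ball in $\mathbb R^d$ and $\eta_d$ for the volume of $B(0,1)$.

The $q$-length of a path is the integral of $q$ along it. The metric $D_q(v,w)$ is the infimum of the $q$-lengths of paths from $v$ to $w$ in $\mathcal X$, and a minimizing path is a $q$-geodesic. Clearly
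$$D_q(v,w)\ge q_{\min}\|v-w\|. \tag{1}$$

Fix distinct $x,y\in\mathcal X$ and integers $2\le k<n$. The vertices are $x$, $y$ and $n-2$ independent points drawn from $\mu$. This is an i.i.d. sample conditioned on $X_i=x$ and $X_j=y$, so statements for random endpoints follow by integration. We write $v\to w$ if $w$ is one of the $k$ other vertices closest to $v$. The kNN graph joins $v$ and $w$ if $v\to w$ or $w\to v$, and $D_{sp}$ counts the edges of a shortest path.

For parameters $0<\lambda<1$ and $a$, set $r=(k/(n\eta_d))^{1/d}$. The constants of Alamgir and von Luxburg are
$$r_{low}=\frac{r}{(1+\lambda)^{1/d}},\qquad r_{up}=\frac{r}{(1-\lambda)^{1/d}},\qquad \varsigma=\Big(\frac{(1+\lambda)k^a}{n\eta_d}\Big)^{1/d},$$
$$e_2=r_{low}-2\varsigma,\qquad e_1=e_2/r_{up}.$$
We also put $\rho=r_{up}/q_{\min}$. The *boundary layer* $S$ consists of the points of $\mathcal X$ at Euclidean distance less than $2\rho$ from $\partial\mathcal X$. Thus $B(v,2\rho)\subset\mathcal X$ for every $v\in\mathcal X\setminus S$.

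**Definition (Expected rank).** For $v,w\in\mathbb R^d$ and $0<m<n$, let
$$N(v,w)=n\,\mu\big(B(v,\|v-w\|)\big),\qquad A(v,m)=\{w: N(v,w)\le m\}.$$

The function $t\mapsto\mu(B(v,t))$ grows continuously from $0$ to $1$. Hence $A(v,m)$ is a closed ball around $v$ of mass exactly $m/n$.

## 3. Shortest paths in unweighted graphs

**Theorem 1 (Shortest path limit).** *Let $0<\lambda<1$ and $a$ satisfy*
$$\lambda\ge\frac{4Lr}{p_{\min}^{1+1/d}},\qquad a<1-\log_k\big(4^d(1+\lambda)^2\big). \tag{2}$$
*Suppose that a $q$-geodesic from $x$ to $y$ keeps Euclidean distance at least $3\rho$ from $\partial\mathcal X$. Then, with probability at least $1-3n\exp(-\lambda^2k^a/3)$,*
$$e_1\min\big\{D_q(x,y),\;D_q(x,S)+D_q(y,S)\big\}\;\le\; e_2D_{sp}(x,y)\;\le\; D_q(x,y)+e_2. \tag{3}$$
*On the same event, the minimum can be replaced by $D_q(x,y)$ if some shortest path in the graph avoids $S$.*

*Moreover, suppose that $x$ and $y$ are joined by a $q$-geodesic in the interior of $\mathcal X$ and that*
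$$D_q(x,y)\le D_q(x,\partial\mathcal X)+D_q(y,\partial\mathcal X). \tag{4}$$
*If $n\to\infty$, $k/n\to0$ and $k/\log n\to\infty$, then $rD_{sp}(x,y)\to D_q(x,y)$ in probability. Instead of (4), it suffices that with probability tending to one some shortest path in the graph stays a fixed distance away from $\partial\mathcal X$.*

The conditions (2) are those of the original theorem. The margin $3\rho$ quantifies its standing assumption that the geodesic stays away from the boundary. The original failure probability is larger, namely $3e_3n\exp(-\lambda^2k^a/6)$ with $e_3=2^d/(1-\lambda)^2$. The original growth conditions imply $k/n\to0$ and $k/\log n\to\infty$.

The proof uses one geometric lemma and one probabilistic lemma.

**Lemma 2 (Expected rank and $q$-distance).** *Let $\lambda$ be as in Theorem 1 and $0<sr\le r_{up}$. If $v,w\in\mathcal X$ are not both in $S$, then:*

1. *$D_q(v,w)\le sr$ implies $N(v,w)\le ks^d\,(1+\lambda s/2)$.*
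2. *$D_q(v,w)\ge sr$ implies $N(v,w)\ge ks^d/(1+\lambda s/2)$.*

*Proof.* First let $D_q(v,w)=sr$, and put $t=\|v-w\|$. By (1), $t\le sr/q_{\min}\le\rho$. The ball $B=B(v,t)$ lies within $2\rho$ of both $v$ and $w$, so $B\subset\mathcal X$. Let $p_0$ and $p_1$ be the minimum and maximum of $p$ on $B$.

The segment from $v$ to $w$ has $q$-length at most $p_1^{1/d}t$. Every path from $v$ to $w$ has $q$-length at least $p_0^{1/d}t$ by the time it first reaches $\partial B$. Therefore
$$ks^d=n\eta_dD_q(v,w)^d\quad\text{and}\quad N(v,w)=n\mu(B)\quad\text{both lie in}\quad[\,n\eta_dt^dp_0,\;n\eta_dt^dp_1\,].$$
By (2), $p_1/p_0\le1+2Lt/p_{\min}\le1+\lambda s/2$. This gives both bounds when $D_q(v,w)=sr$. Part 1 follows because its bound increases with $s$.

For part 2, walk along the segment $[v,w]$ from an endpoint $u\notin S$. The function $D_q(u,\cdot)$ is continuous on $B(u,\rho)$. It is at least $sr$ once we reach the other endpoint or, by (1), have walked a distance $\rho$. So it equals $sr$ at some point of the segment. Move the other endpoint to that point. Whichever endpoint moves, the new ball $B(v,\|v-w\|)$ is contained in the old one, and the equality case applies to it. $\square$

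The next lemma is the usual concentration argument for kNN balls (compare von Luxburg et al., 2010, and Proposition 4.4 of Taupin, 2026), applied to their mass. We use Chernoff's bounds (Janson et al., 2000, Theorem 2.1): a binomial variable $Z$ with mean $m$ satisfies, for $t\ge0$,
$$P(Z\ge m+t)\le e^{-t^2/(2(m+t))},\qquad P(Z\le m-t)\le e^{-t^2/(2m)}.$$

**Lemma 3 (Expected rank and neighbors).** *Let $0<\delta\le1/4$. With probability at least $1-2n\exp(-\delta^2k/3)$, all distinct vertices $v,w$ satisfy*
$$N(v,w)\le(1-\delta)k\quad\Longrightarrow\quad v\to w\quad\Longrightarrow\quad N(v,w)\le k/(1-\delta).$$

*Proof.* The claim is vacuous unless $\delta^2k>3\log(2n)>5$, so assume $\delta k>20$. Condition on the position of a vertex $v$. The first implication can fail at $v$ only if $A(v,m)$ holds more than $k$ other vertices, where $m=(1-\delta)k$. The second can fail only if $m=k/(1-\delta)$ is less than $n$ and $A(v,m)$ holds fewer than $k$ other vertices. In both cases $|m-k|=\delta M$, where $M=\max\{m,k\}$.

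Counting fresh sample points in place of $v,x,y$ changes the count by at most $3$ and makes it binomial with mean $m$. A failure thus requires a deviation towards $k$ of at least $\delta M-3\ge5\delta M/6$. This has probability at most
$$\exp\Big(-\frac{(5\delta M/6)^2}{2M}\Big)\le\exp(-\delta^2k/3).$$
Sum over the two cases and the $n$ vertices. $\square$

**Proof of Theorem 1.** We may assume $k^a\ge1$, since otherwise the probability bound is negative. Put $\delta=\lambda/(2+2\lambda)<1/4$. The condition on $a$ reads $4^d(1+\lambda)^2k^a<k$, which gives $e_2>2\varsigma$ and $\delta^2k\ge\lambda^2k^a$.

Apply Lemma 2 with $sr$ equal to $r_{low}$, $r_{up}$ and $\varsigma$. We have $s\le1$ in the first and third case, and $s\le1/(1-\lambda)$ in the second. For $v,w\in\mathcal X$ not both in $S$, this yields
$$D_q(v,w)\le r_{low}\ \Longrightarrow\ N(v,w)\le\frac{1+\lambda/2}{1+\lambda}\,k=(1-\delta)k, \tag{5}$$
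$$D_q(v,w)\ge r_{up}\ \Longrightarrow\ N(v,w)\ge\frac{k}{1-\lambda/2}>\frac{k}{1-\delta}, \tag{6}$$
$$D_q(v,w)\ge\varsigma\ \Longrightarrow\ N(v,w)\ge\frac{1+\lambda}{1+\lambda/2}\,k^a>k^a. \tag{7}$$

*Lower bound.* On the event of Lemma 3, (6) shows that every edge $\{v,w\}$ with an endpoint outside $S$ has $D_q(v,w)<r_{up}$. Take a shortest path from $x$ to $y$. If it avoids $S$, the triangle inequality gives $D_q(x,y)\le r_{up}D_{sp}(x,y)$. Otherwise, its parts up to the first and from the last visit to $S$ give $D_q(x,S)+D_q(y,S)\le r_{up}D_{sp}(x,y)$. Now multiply by $e_1$.

*Upper bound.* Let $\ell=\lceil D_q(x,y)/e_2\rceil$. For $0<i<\ell$, let $c_i$ be the point of the geodesic at $q$-distance $ie_2$ from $x$, and let $T_i=A(c_i,k^a)\cap\mathcal X$. By (7), all of $T_i$ is within $q$-distance $\varsigma<e_2/2$ of $c_i$. So the $T_i$ are disjoint. Each has mass $k^a/n\ge1/n$, so there are at most $n$ of them. The probability that one of them contains no vertex is at most
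$$n(1-k^a/n)^{n-2}\le n\exp(-k^a/3).$$
Hence, with the probability claimed in the theorem, the event of Lemma 3 occurs and each $T_i$ contains a vertex $v_i$.

Put $v_0=x$ and $v_\ell=y$. By (1), each $v_i$ is within Euclidean distance $\rho$ of the geodesic, so $v_i\notin S$. Also $D_q(v_i,v_{i+1})\le e_2+2\varsigma=r_{low}$. By (5) and Lemma 3, consecutive $v_i$ are equal or adjacent. Thus $D_{sp}(x,y)\le\ell\le D_q(x,y)/e_2+1$, which completes the proof of (3).

*Convergence.* Choose
$$\lambda=\max\big\{4Lr/p_{\min}^{1+1/d},\ (\log n/k)^{1/4}\big\},\qquad k^a=\lambda k.$$
Then $\lambda\to0$ and $\rho\to0$, so the hypotheses of (3) hold for large $n$. The failure probability tends to zero, because $\lambda^2k^a\ge(k/\log n)^{1/4}\log n$. Further, $e_1\to1$, $e_2/r\to1$ and $e_2\to0$. This settles the case in which a shortest path stays away from the boundary.

Finally, $D_q(x,S)\to D_q(x,\partial\mathcal X)$, and likewise for $y$. Indeed, $\partial\mathcal X\subset S$, and each point of $S$ is joined to $\partial\mathcal X$ by a segment in $\mathcal X$ shorter than $2\rho$. By (1), only a bounded region matters, and $q$ is bounded there. Under (4), the minimum in (3) therefore tends to $D_q(x,y)$. $\square$

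## 4. Necessity of the corrections

### 4.1 The sign in the upper bound

The printed upper bound is $e_2D_{sp}(x,y)\le D_q(x,y)-e_2$. Since $D_{sp}(x,y)\ge1$, it fails whenever $D_q(x,y)<2e_2$. Random endpoints do not help. For the uniform density on a square, with $k=\lceil\sqrt n\rceil$, $\lambda=1/4$ and $a=1/2$, two sample points are this close and far from the boundary with probability of order $k/n$. This greatly exceeds the permitted failure probability.

The printed bound does follow from Theorem 1 when $D_q(x,y)\ge2dr^2/\varsigma$. Apply the theorem with $k^a$ halved. The failure probability becomes $3n\exp(-\lambda^2k^a/6)$, and $e_2$ is replaced by a number $e_2'\le r$ with
$$e_2'-e_2=2(1-2^{-1/d})\varsigma\ge\varsigma/d.$$
Then $D_q(x,y)(1/e_2-1/e_2')\ge2$, so $D_{sp}(x,y)\le D_q(x,y)/e_2'+1\le D_q(x,y)/e_2-1$.

### 4.2 Shortcuts along the boundary

Near the boundary a ball must be larger to collect $k$ points, so edges are longer. A path in the graph can profit from this even when the geodesic stays in the interior. Arias-Castro et al. (2018, Section 5) exhibit the effect in a rectangle. Their lower bound assumes that each endpoint is farther than $\|x-y\|/2$ from the boundary, and (4) is a weighted and slightly weaker form of that condition.

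On a particular domain, the limit may hold for more pairs than (4) allows. Under the general assumptions of Section 2, however, the threshold in (4) is sharp.

**Proposition 4 (Sharpness of the boundary condition).** *Let $k=\lceil\sqrt n\rceil$. There is a compact connected $\mathcal X\subset\mathbb R^2$ with uniform density such that, for $0<t\le1/4$, the points $x=(\frac12-t,-\frac18)$ and $y=(\frac12+t,-\frac18)$ have the following properties.*

1. *Their geodesic has distance $1/8$ from $\partial\mathcal X$, and (4) holds exactly when $t\le1/8$.*
2. *$rD_{sp}(x,y)\to D_q(x,y)$ in probability exactly when $t\le1/8$.*

*Proof.* For $j\ge1$ put $n_j=2^{4^j}$ and $b_j=4^{-j}$. Let $\mathcal X$ be the union of the square $Q=[0,1]\times[-1,0]$, the segment $\{0\}\times[0,1]$ and the strips
$$R_j=[0,1]\times\big[b_j,\ b_j+1/(2\sqrt{n_j})\big].$$
The uniform density satisfies $1/2<p<1$. The geodesic is the segment $[x,y]$, with $D_q(x,y)=2tq$, and the right side of (4) equals $q/4$. This proves part 1, and Theorem 1 gives convergence for $t\le1/8$.

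It remains to show that along $n=n_j$ we have $rD_{sp}(x,y)\le q/4+o(1)$ with probability tending to one. Here $r$ is of order $n^{-1/4}$ and $b_j=1/\log_2n$. Cut $R_j$ into pieces of length $b_j/4$, and cut $Q$ into squares of side $1/\lceil n^{1/3}\rceil$. With probability tending to one, all of the following hold.

- The strip $R_j$ holds fewer than $k$ vertices, since the expected number is below $k/2$.
- The strips $R_i$ with $i>j$ hold no vertex, since the expected total is at most $1/n$.
- Every piece and every small square holds a vertex, since each expected count is at least of order $n^{1/3}$.
- The event of Lemma 3 occurs with $\delta=k^{-1/4}$.

Let $z$ be a vertex in $R_j$. For large $j$, its nearest vertex in $Q$ is at distance between $b_j$ and $2b_j$, and the strips above $R_j$ are farther away. All closer vertices lie in $R_j$, so there are fewer than $k$ of them. Hence $z$ is adjacent to its nearest vertex in $Q$ and to all vertices in the neighboring pieces of $R_j$. Walking along $R_j$, we find vertices $x',y'\in Q$ within $O(b_j)$ of $(\frac12-t,0)$ and $(\frac12+t,0)$ with
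$$D_{sp}(x',y')=O(1/b_j)=o(1/r).$$

For the uniform density, $N(v,w)\le k(q\|v-w\|/r)^2$. By Lemma 3, vertices with $q\|v-w\|\le r\sqrt{1-\delta}$ are adjacent. The small squares have side $o(r)$. We can therefore follow the segment $[x,x']$ in steps of $q$-length $(1-o(1))r$, taking a vertex from the current square at each step. This gives $rD_{sp}(x,x')\le q/8+o(1)$, and the same holds for $y$ and $y'$. Adding the three parts proves the claim. $\square$

The example satisfies all hypotheses of the printed theorem, with $L=0$, $\lambda=k^{-1/8}$ and $a=1/2$. For $t>1/8$ it contradicts both the printed lower bound and the printed limit.

## 5. Conclusions and outlook

The limit theorem comes down to the relation $N(v,w)\approx n\eta_dD_q(v,w)^d$. The kNN rule cuts off the left side at about $k$, so it cuts off $D_q$ at about $r$. This explains both the scaling and the weight $p^{1/d}$.

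Since (5) applies to a pair in either order, the path we construct uses only mutual neighbors. The same proof therefore covers the mutual and the directed kNN graph.

When (4) fails, the behavior of the shortest path distance depends on the shape of the boundary. Theorem 1 still bounds it from both sides, but we do not determine a limit in that case.
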